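\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Moderate deviations in the Heston model]
{A short proof of moderate deviations for drift estimation in the ergodic Heston model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of du Roy de Chaumaray's moderate deviation principle for the maximum likelihood estimator of the four drift parameters of a Heston process. It covers all $a>2$ and $b<0$, and every moderate speed. A pathwise inequality bounds the centred bracket of the underlying martingale by the running maximum of that same martingale. One stopping time and an identity of Maurey then couple the estimation error with an exactly Gaussian vector. No Laplace transform, change of measure, ergodic theorem or martingale limit theorem is needed.
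\end{abstract}

\maketitle

\section{Introduction}

In Heston's stochastic volatility model \cite{Hes}, the log-price $Y$ of an asset and its variance $X$ solve
\begin{equation}\label{model}
\left\{
\begin{aligned}
\dd X_t&=(a+bX_t)\,\dd t+2\sqrt{X_t}\,\dd B_t,\\
\dd Y_t&=(c+dX_t)\,\dd t+2\sqrt{X_t}\,\dd \wt B_t .
\end{aligned}
\right.
\end{equation}
Here $\wt B=\rho B+\sqrt{1-\rho^2}\,W$, where $|\rho|<1$ and $B,W$ are independent standard Brownian motions. The starting point $(x_0,y_0)$ is deterministic, with $x_0>0$. The first coordinate is the Cox--Ingersoll--Ross (CIR) process \cite{CIR}. We assume throughout that $a>2$ and $b<0$, while $c$ and $d$ are arbitrary. In particular, $X$ stays strictly positive \cite{Fel}.

The parameter $\theta=(a,b,c,d)$ is to be estimated from the path of $(X,Y)$ on $[0,T]$. Introduce the continuous local martingales
\begin{equation*}
M_t=\int_0^t\begin{pmatrix}X_s^{-1/2}\\ X_s^{1/2}\end{pmatrix}\dd B_s,\qquad
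N_t=\int_0^t\begin{pmatrix}X_s^{-1/2}\\ X_s^{1/2}\end{pmatrix}\dd \wt B_s,\qquad
\cM_t=\begin{pmatrix}M_t\\ N_t\end{pmatrix}.
\end{equation*}
Writing $\otimes$ for the Kronecker product, we have
\begin{equation}\label{brackets}
\br{M}_t=\int_0^t\begin{pmatrix}X_s^{-1}&1\\ 1&X_s\end{pmatrix}\dd s,\qquad
\br{\cM}_t=R\otimes\br{M}_t,\qquad
R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\end{equation}
Almost surely $X$ is not constant on $[0,T]$, so $\br{M}_T$ is invertible by the Cauchy--Schwarz inequality. The maximum likelihood estimator (MLE) $\wh\theta_T=(\wh a_T,\wh b_T,\wh c_T,\wh d_T)$ is
\begin{equation}\label{mle}
\wh\theta_T=\theta+2\bigl(I_2\otimes\br{M}_T^{-1}\bigr)\cM_T ,
\end{equation}
where $I_n$ is the identity matrix of order $n$; see \cite{BP,dR}. Barczy and Pap \cite{BP} proved that $\sqrt T(\wh\theta_T-\theta)$ is asymptotically normal with covariance $4R\otimes\Sigma^{-1}$, where
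\begin{equation}\label{Sigma}
\Sigma=\begin{pmatrix}-b/(a-2)&1\\ 1&-a/b\end{pmatrix}.
\end{equation}
This matrix has positive diagonal entries and determinant $2/(a-2)$. Hence $\Sigma$ and $\Gamma=R\otimes\Sigma$ are positive definite.

For the CIR process alone, limit laws of the MLE were obtained in \cite{Ov,BK}. With a single unknown parameter, large deviations are due to Zani \cite{Za} and moderate deviations to Gao and Jiang \cite{GJ}. Du Roy de Chaumaray proved large deviations for the pair $(\wh a_T,\wh b_T)$ in \cite{dRLD}, and the moderate deviation principle (MDP) for $\wh\theta_T$ in \cite{dR}.

To state this last result we use the terminology of \cite{DZ}. Fix positive numbers $\lambda_T$ such that, as $T\to\infty$,
\begin{equation}\label{speed}
\lambda_T\to\infty\qquad\text{and}\qquad \lambda_T/T\to0 .
\end{equation}
A good rate function is a map $I:\dR^n\to[0,\infty]$ with compact level sets. Random vectors $H_T$ obey the large deviation principle (LDP) with speed $\lambda_T$ and rate function $I$ when
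\begin{align*}
\limsup_{T\to\infty}\lambda_T^{-1}\log\dP(H_T\in F)&\le-\inf_F I\quad\text{for $F$ closed},\\
\liminf_{T\to\infty}\lambda_T^{-1}\log\dP(H_T\in O)&\ge-\inf_O I\quad\text{for $O$ open}.
\end{align*}
The MDP for $\wh\theta_T$ is this property for $H_T=\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)$.

The proof in \cite{dR} has two parts. The first is an MDP for $\cM_T$. It comes from the G\"artner--Ellis theorem, after two Girsanov transformations and a computation with the CIR transition density and a hypergeometric function. The second is the exponential convergence of $T\br{M}_T^{-1}$, which rests on the joint LDP of \cite{dRLD} for the time averages of $X$ and $1/X$. For the first part one could instead appeal to general martingale theorems such as those of Puhalskii \cite{Pu} and Dembo \cite{De}, but these take exponential convergence of the bracket as a hypothesis. Guillin and Liptser \cite{GL} verify that hypothesis for other diffusions by means of Poisson equations, Lyapunov functions and exponential martingales.

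Our purpose is to replace both parts by one elementary argument. We show, path by path, that $\br{M}_t$ cannot move far from $t\Sigma$ before $M$ itself has become large. If we stop when $M$ leaves a ball, the bracket therefore has a deterministic upper bound, and the stopped martingale can be completed to an exactly Gaussian vector. This vector serves twice: its tail shows that an early stop is very unlikely, and it approximates the estimation error when there is no early stop.

The completion identity comes from an argument of Maurey, published by Eldan and Lehec \cite[proof of Proposition 9]{EL}, who apply it to a stopped martingale in convex geometry. Padding a martingale to make its bracket deterministic is also a classical device for the martingale central limit theorem; see \cite{Bo}. Our pathwise bound starts from two It\^o identities that are also used in \cite{dR}, and adds a last-exit argument familiar from Skorokhod's reflection problem. The contribution of this note is that bound and its combination with Maurey's identity.

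The theorems are stated in Section 2. Section 3 proves the pathwise bound, and Section 4 deduces the theorems from it. Two known facts about Gaussian vectors are proved in Appendix A.

\section{Main results}

The following are Theorems 2.1 and 2.2 of \cite{dR}, with one misprint corrected. They hold for every $(\lambda_T)$ satisfying \eqref{speed}.

\begin{thm}\label{thmCIR}
The LDP with speed $\lambda_T$ holds for $\sqrt{T/\lambda_T}\,(\wh a_T-a,\wh b_T-b)$. Its good rate function is
\begin{equation*}
I_{a,b}(\alpha,\beta)=\frac18\,(\alpha,\beta)\,\Sigma\,(\alpha,\beta)^{\intercal}
=-\frac{b\,\alpha^2}{8(a-2)}-\frac{a\,\beta^2}{8b}+\frac{\alpha\beta}{4}.
\end{equation*}
\end{thm}

\begin{thm}\label{thmH}
The LDP with speed $\lambda_T$ holds for $\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)$. Its good rate function is, at $\mu=(\alpha,\beta,\gamma,\delta)^{\intercal}$,
\begin{equation}\label{rate}
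I_\theta(\mu)=\frac18\,\mu^{\intercal}\bigl(R^{-1}\otimes\Sigma\bigr)\mu
=\frac{I_{a,b}(\alpha,\beta)+I_{a,b}(\gamma,\delta)+\frac{\rho}{4}J(\mu)}{1-\rho^2},
\end{equation}
where $J(\mu)=\frac{b}{a-2}\alpha\gamma+\frac ab\beta\delta-\alpha\delta-\beta\gamma$.
\end{thm}

\begin{rem}
The arXiv version of \cite{dR} prints $\rho J$ in place of $\frac{\rho}{4}J$. At $(\gamma,\delta)=(\alpha,\beta)\neq0$ the printed expression equals $(2-8\rho)I_{a,b}(\alpha,\beta)/(1-\rho^2)$, which is negative for $\rho>1/4$. The slip is only in the final expansion. The proof in \cite{dR} arrives at $\frac12\nu^{\intercal}\Gamma^{-1}\nu$ with $\nu=\frac12(I_2\otimes\Sigma)\mu$, and this is \eqref{rate}.
\end{rem}

From now on $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Symmetric matrices are ordered as quadratic forms.

\section{Pathwise bound for the CIR process}

Write $M=(M^{(1)},M^{(2)})^{\intercal}$ and $M_t^*=\sup_{s\le t}\|M_s\|$. The next lemma is the only estimate on $X$ that we need.

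\begin{lem}\label{path}
There is a constant $K=K(a,b,x_0)$ such that, almost surely,
\begin{equation*}
\|\br{M}_t-t\Sigma\|\le K(1+M_t^*)\qquad\text{for all }t\ge0 .
\end{equation*}
\end{lem}

\begin{proof}
By It\^o's formula and \eqref{model},
\begin{equation}\label{ito}
\begin{aligned}
\dd\log X_t&=\bigl(b+(a-2)X_t^{-1}\bigr)\,\dd t+2\,\dd M^{(1)}_t,\\
\dd X_t&=(a+bX_t)\,\dd t+2\,\dd M^{(2)}_t .
\end{aligned}
\end{equation}
Integrating, we see that $\br{M}_t-t\Sigma$ is the diagonal matrix with entries
\begin{equation*}
\frac{\log X_t-\log x_0-2M^{(1)}_t}{a-2}\qquad\text{and}\qquad\frac{X_t-x_0-2M^{(2)}_t}{b}.
\end{equation*}
Let $h(x)=x-\log x$. As $2\log x\le x$, we have $|\log x|\le h(x)$ and $x\le2h(x)$. It is thus enough to find a constant $\ell$ with $h(X_t)\le\ell+8M_t^*$ for all $t$.

Subtracting the first line of \eqref{ito} from the second gives
\begin{equation*}
\dd h(X_t)=g(X_t)\,\dd t+2\,\dd\bigl(M^{(2)}_t-M^{(1)}_t\bigr),\qquad g(x)=a-b+bx-\frac{a-2}{x}.
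\end{equation*}
Since $a>2$ and $b<0$, the function $g$ is negative outside a compact subset of $(0,\infty)$. So we can choose $\ell\ge h(x_0)$ such that $g(x)<0$ whenever $h(x)>\ell$. Fix a path and a time $t$. If $h(X_t)\le\ell$ there is nothing to prove. Otherwise, let $s$ be the last time before $t$ at which $h(X_s)=\ell$. Then $g(X)<0$ on $(s,t]$, and therefore
\begin{equation*}
h(X_t)\le\ell+2\bigl(M^{(2)}_t-M^{(1)}_t\bigr)-2\bigl(M^{(2)}_s-M^{(1)}_s\bigr)\le\ell+8M_t^*.\qedhere
\end{equation*}
\end{proof}

\section{MDP for the Heston model}

We use two known facts, whose short proofs are recalled in Appendix A. The first produces a Gaussian vector, and the second transfers its deviations.

\begin{lem}[Maurey's identity]\label{maurey}
Let $L$ be a continuous local martingale in $\dR^n$ with $L_0=0$, let $\tau$ be a bounded stopping time, and let $V$ be a deterministic symmetric matrix with $\br{L}_\tau\le V$ almost surely. If $\xi\sim\cN(0,I_n)$ is independent of $(L,\tau)$, then
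\begin{equation*}
L_\tau+\bigl(V-\br{L}_\tau\bigr)^{1/2}\xi\sim\cN(0,V).
\end{equation*}
\end{lem}

\begin{lem}\label{transfer}
Let $V$ be positive definite, and let $H_T,G_T$ be random vectors with $G_T\sim\cN(0,V)$ for every $T$. Suppose that, for each $\varepsilon\in(0,1]$,
\begin{equation*}
\lambda_T^{-1}\log\dP\bigl(\|H_T-G_T\|>\varepsilon\sqrt{\lambda_T}\bigr)\longrightarrow-\infty .
\end{equation*}
Then $H_T/\sqrt{\lambda_T}$ obeys the LDP with speed $\lambda_T$ and good rate function $I(z)=\frac12z^{\intercal}V^{-1}z$.
\end{lem}

\begin{proof}[Proof of Theorems \ref{thmCIR} and \ref{thmH}]
Put
\begin{equation*}
\eta=(\lambda_T/T)^{1/3},\qquad \tau=T\wedge\inf\{t\ge0:\|M_t\|\ge\eta T\}.
\end{equation*}
By \eqref{speed}, $\eta\to0$ and $\eta T\to\infty$. We take $T$ large, so that $\eta$ is small and $\eta T\ge1$. The letter $C$ denotes positive constants depending only on $a,b,\rho,x_0$.

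\smallskip
\emph{The Gaussian vector.} Since $M^*_\tau\le\eta T$ and $\|R\|\le2$, Lemma \ref{path} and \eqref{brackets} give
\begin{equation}\label{stopped}
\|\br{M}_\tau-\tau\Sigma\|\le2K\eta T,\qquad \|\br{\cM}_\tau-\tau\Gamma\|\le4K\eta T .
\end{equation}
Fix $\kappa>0$ with $\kappa\Gamma\ge4KI_4$. By \eqref{stopped} and $\tau\le T$, the matrix
\begin{equation*}
D=(1+\kappa\eta)\Gamma-T^{-1}\br{\cM}_\tau
\end{equation*}
satisfies $0\le D\le(1+\kappa\eta)\Gamma$. Enlarge the probability space to carry a vector $\xi\sim\cN(0,I_4)$ independent of $(B,W)$. Lemma \ref{maurey}, applied to $L=T^{-1/2}\cM$, shows that
\begin{equation}\label{coupling}
T^{-1/2}\cM_\tau=\sqrt{1+\kappa\eta}\;Z-D^{1/2}\xi\qquad\text{with }Z\sim\cN(0,\Gamma).
\end{equation}
Set
\begin{equation*}
G_T=2(I_2\otimes\Sigma^{-1})Z,\qquad \Delta_T=\sqrt T(\wh\theta_T-\theta)-G_T,\qquad U=\|Z\|+\|\xi\|.
\end{equation*}
Then $G_T\sim\cN(0,4R\otimes\Sigma^{-1})$. The Gaussian laws of $Z$ and $\xi$ do not depend on $T$, so a union bound gives $\dP(U\ge r)\le Ce^{-r^2/C}$ for all $r\ge0$.

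\smallskip
\emph{The event $\{\tau<T\}$.} Here $\|\cM_\tau\|\ge\|M_\tau\|=\eta T$. As $\|D\|\le C$, \eqref{coupling} yields
\begin{equation}\label{early}
\sqrt{\lambda_T/\eta}=\eta\sqrt T\le CU .
\end{equation}

\smallskip
\emph{The event $\{\tau=T\}$.} Here \eqref{stopped} gives $\|D\|\le C\eta$, and so \eqref{coupling} gives $\|T^{-1/2}\cM_T-Z\|\le C\sqrt\eta\,U$. Matrix inversion is Lipschitz near $\Sigma$, so \eqref{stopped} also shows that $A=T\br{M}_T^{-1}$ satisfies $\|A-\Sigma^{-1}\|\le C\eta$. By \eqref{mle},
\begin{equation*}
\Delta_T=2(I_2\otimes A)\bigl(T^{-1/2}\cM_T-Z\bigr)+2\bigl(I_2\otimes(A-\Sigma^{-1})\bigr)Z,
\end{equation*}
whence
\begin{equation}\label{late}
\|\Delta_T\|\le C\sqrt\eta\,U .
\end{equation}

\smallskip
\emph{Conclusion.} Let $\varepsilon\in(0,1]$. If $\|\Delta_T\|>\varepsilon\sqrt{\lambda_T}$, then $CU\ge\varepsilon\sqrt{\lambda_T/\eta}$ on either event, by \eqref{early} or \eqref{late}. Therefore
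\begin{equation*}
\dP\bigl(\|\Delta_T\|>\varepsilon\sqrt{\lambda_T}\bigr)\le C\exp\Bigl(-\frac{\varepsilon^2\lambda_T}{C\eta}\Bigr).
\end{equation*}
Since $\eta\to0$, Lemma \ref{transfer} applies to $H_T=\sqrt T(\wh\theta_T-\theta)$ with $V=4R\otimes\Sigma^{-1}$. As $\frac12V^{-1}=\frac18R^{-1}\otimes\Sigma$, this is Theorem \ref{thmH}. The lemma also applies to the first two coordinates of $H_T$ and $G_T$, with $V=4\Sigma^{-1}$, and this is Theorem \ref{thmCIR}.
\end{proof}

\section*{Appendix A: Proofs of the two Gaussian lemmas}

\begin{proof}[Proof of Lemma \ref{maurey}]
We follow \cite{EL}. For $u\in\dR^n$, It\^o's formula shows that
\begin{equation*}
\mathcal E_t=\exp\bigl(iu^{\intercal}L_t+\tfrac12u^{\intercal}\br{L}_tu\bigr)
\end{equation*}
is a local martingale. Up to time $\tau$ its modulus is at most $\exp(\frac12u^{\intercal}Vu)$, so $\dE[\mathcal E_\tau]=1$. Integrating first over $\xi$, we find that the characteristic function of $L_\tau+(V-\br{L}_\tau)^{1/2}\xi$ at $u$ is
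\begin{equation*}
\dE\Bigl[\exp\bigl(iu^{\intercal}L_\tau-\tfrac12u^{\intercal}(V-\br{L}_\tau)u\bigr)\Bigr]
=e^{-u^{\intercal}Vu/2}\,\dE[\mathcal E_\tau]=e^{-u^{\intercal}Vu/2}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{transfer}]
In dimension $n$, the density of $G_T/\sqrt{\lambda_T}$ is a fixed constant times $\lambda_T^{n/2}e^{-\lambda_TI}$. Integrating it over small balls gives the LDP lower bound for $G_T/\sqrt{\lambda_T}$. For the upper bound, let $F$ be closed and nonempty, and put $m=\inf_FI$. Since $2I(G_T)$ has the $\chi^2$ law with $n$ degrees of freedom,
\begin{equation*}
\dP\bigl(G_T/\sqrt{\lambda_T}\in F\bigr)\le\dP\bigl(2I(G_T)\ge2m\lambda_T\bigr)=e^{-m\lambda_T+o(\lambda_T)}.
\end{equation*}
The hypothesis says that $H_T/\sqrt{\lambda_T}$ and $G_T/\sqrt{\lambda_T}$ are exponentially equivalent at speed $\lambda_T$. An LDP with a good rate function passes to any exponentially equivalent family \cite[Theorem 4.2.13]{DZ}, which ends the proof.
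\end{proof}

\end{document}
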